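# Tractable Cut Relaxations and Graph Minors: A Dichotomy Under Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos call a graph *F-friendly* if its cut polytope is a projection of the relaxation that a family $F$ of valid inequalities defines on the complete graph. We determine the minor-closed classes that are $F$-friendly for some $F$ over which one can optimise in polynomial time, assuming that *learning parity with noise* (LPN) is hard at noise rate of order $n^{-1/2}$. They are the classes that omit a projective-planar graph, a graph that is planar apart from one edge, and a member of a third explicit class of apex graphs. For these classes, a fixed level of the Sherali–Adams hierarchy is exact, with no assumption needed. For every other minor-closed class, any such $F$ would break LPN. In particular, under the same assumption, the $H$-minor-free graphs admit such an $F$ if and only if $H$ is a minor of a graph with crossing number at most one.

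**Keywords.** Max-cut, polytope, graph minor, learning parity with noise.

**AMS subject classification.** 90C27, 90C57, 05C83, 68Q17.

## 1 Introduction

The *max-cut problem* (MCP) asks for a cut of largest weight in an edge-weighted graph $G$. Equivalently, one maximises a linear function over the *cut polytope* $\mathrm{CUT}(G)$. The problem is $\mathcal{NP}$-hard, but excluding a minor can make it easy. Barahona [4] proved this for $K_5$, Truemper [23] for a slightly larger graph, and Kamiński [13] for every graph that can be drawn with one crossing.

Kaparis, Letchford and Mourtos [14] proposed a uniform polyhedral approach to such results. One fixes a family $F$ of valid inequalities for complete graphs, and calls $G$ *$F$-friendly* if the resulting relaxation projects onto $\mathrm{CUT}(G)$. The relaxation uses no information about the structure of $G$. They showed that the $F$-friendly graphs form a minor-closed class whenever $F$ is closed under an operation called collapsing. If $F$ can also be separated efficiently, then the MCP is easy on that class.

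Which minor-closed classes can be handled in this way? Hardness of separation for particular families does not settle the question, because a hard family may be implied by a larger, easy one. A negative answer has to cover all families at once.

We give a complete answer, assuming the hardness of the low-noise LPN problem that underlies Alekhnovich's cryptosystem [2]. There are three obstacles: the projective-planar graphs, the graphs that are planar apart from one edge, and a class that we call *arcade* graphs. If a minor-closed class contains none of these three classes in full, then a linear programme of polynomial size is exact on it. This half is unconditional. If it contains one of them, then any efficiently solvable relaxation that is exact on it breaks LPN.

Under this assumption, Kamiński's theorem marks the exact limit of the approach for a single excluded minor. The approach also fails on the torus, although the MCP with polynomially bounded weights is easy there [11].

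Section 2 reviews the results that we use, and Section 3 states the main theorem. Sections 4 and 5 prove its two halves. Section 6 draws some consequences, and Section 7 lists open questions.

### 1.1 Notation and terminology

We write $\mathrm{CUT}_n$ for $\mathrm{CUT}(K_n)$, and $P_n(F)$ for the set defined by the inequalities of $F$ on $n$ nodes. As in [14], families are closed under permutation, switching and zero-lifting. A class of graphs is $F$-friendly if all of its members are. We put $x_{uu}=0$ and
$$\sigma_{uvw}(x)=x_{uv}+x_{vw}-x_{uw}.$$
For a walk $P$, the sum of $x_e$ over its edges, with multiplicity, is $x(P)$.

A graph is *apex* (*edge-apex*) if it can be made planar by deleting at most one node (edge). For $B\subseteq V(G)$, the graph $G\langle B\rangle$ is obtained from $G[B]$ by making the neighbourhood $N(C)$ a clique, for each component $C$ of $G-B$. A *haven* of order $\theta$ assigns to each set $S$ of fewer than $\theta$ nodes a component $\beta(S)$ of $G-S$, so that any two of these components meet or are adjacent.

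Given a cyclically ordered set $\Omega$ of nodes, a *cross* is a pair of disjoint paths whose four ends, called *feet*, are distinct and alternate in $\Omega$. A *curve* in a drawing meets the graph only in nodes.

## 2 Literature Review

We cover cut polytopes in Subsection 2.1, graph minors in Subsection 2.2, and noisy linear equations in Subsection 2.3.

### 2.1 Cut polytopes

Graphs with no $K_5$ minor, and hence planar graphs, are friendly for the triangle inequalities [5, 6]. Inequalities on five nodes suffice when $K_{3,3}$ or Truemper's graph is excluded [9, 14]. On the negative side, the MCP is $\mathcal{NP}$-hard on apex graphs [4], and the cut polytopes of $K_6$-minor-free graphs have no compact linear formulation [3].

Two known ideas appear in our positive result. One is to glue local distributions along a tree, as Wainwright and Jordan [25] do for bounded treewidth. The other is to branch on the nodes near a crossing and then identify them, as in [8].

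### 2.2 Graph minors

We need five results. The second and fourth are usually stated for tangles, and a haven of order $3\theta$ defines a tangle of order $\theta$.

**(M1)** (Morelle *et al.* [17, Theorem 1.4 and Section 5].) For every projective-planar graph $H_1$ and edge-apex graph $H_2$, there is a $c$ such that every graph with neither as a minor has a tree-decomposition whose torsos have the following form.

- Each torso is the union of a graph drawn in the sphere and at most $c$ *vortices*.
- Each vortex has a closed disc, whose interior misses the drawing and the other discs. The vortex meets the rest of the torso only in the nodes $u_1,\dots,u_p$ that lie, in this order, on the boundary of its disc.
- Each vortex has a path-decomposition into bags of at most $c$ nodes, the $s$th of which contains $u_s$.
- The torso has no $(c+1)\times(c+1)$ grid minor with a vortex node in every branch set.

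We use the path-decompositions only to see that cliques have bounded size, and that two complementary intervals of $u_1,\dots,u_p$ can be separated within the vortex by $2c$ nodes. All the properties that we use therefore pass to subgraphs.

**(M2)** (Robertson, Seymour and Thomas [20].) For every $h$, a haven $\beta$ of sufficiently large order yields a wall of height $h$ such that, whenever $|S|<h$, the component $\beta(S)$ contains every horizontal path of the wall that $S$ misses.

**(M3)** (The two paths theorem; see [18].) If $G$ has no cross on $\Omega$, then there is a set $B\supseteq\Omega$ such that each component of $G-B$ has at most three neighbours, and $G\langle B\rangle$ can be drawn in a disc with $\Omega$ in order on the boundary.

**(M4)** (Marx, Seymour and Wollan [15].) Let $k\le g$, and let $\beta$ be a haven whose order is sufficiently large in terms of $g$. Suppose that a set $X$ of $k$ nodes meets $\beta(S)$ whenever $|S|<k$. Then there is a $g\times g$ grid minor in which the first $k$ branch sets of the first column contain one node of $X$ each.

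**(M5)** (Robertson, Seymour and Thomas; see Mohar [16].) Every embedding of an apex graph in the projective plane has face-width at most two.

The induction in Subsection 5.1 is modelled on [19]. The device of cutting a vortex into pieces that contain crosses comes from Thilikos and Wiederrecht [22].

### 2.3 Noisy linear equations

Consider a system $Az=b$ over $\mathrm{GF}(2)$. Let $\tau$ be the least number of equations that an assignment violates. A *contradiction* is a set of equations that sum to $0=1$. Let $\tau^*$ be the largest total weight that can be placed on contradictions, with non-negative weights, so that each equation receives at most one. Every assignment violates an equation in each contradiction, so $\tau^*\le\tau$. Such certificates are due to Feige, Kim and Ofek [10]. Tzameret [24] studied the associated pair of disjoint $\mathcal{NP}$ sets.

Our hardness assumption is the following; see [2], and [1] for recent work.

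**LPN assumption.** *Let $A\in\mathrm{GF}(2)^{3n\times n}$, $z$ and $u$ be uniformly random. Let the entries of $e$ be independent, each equal to 1 with probability $\eta=1/(10\sqrt n)$. No randomised polynomial-time algorithm distinguishes $(A,Az+e)$ from $(A,u)$ with inverse-polynomial advantage for all large $n$.*

## 3 Tractable Families

**Definition 1** *A family $F$ is* tractable *if, given $n$ and an integer vector $w$ in unary, one can compute $\min\{w^Tx: x\in P_n(F)\}$ to within an additive error of 1 in polynomial time.*

By the ellipsoid method [12], this covers every family that implies the trivial bounds and can be separated in polynomial time.

**Example 1** *Local distributions of level $k$ are probability distributions $\mu_S$ on $\{0,1\}^S$, one for each set $S$ of at most $k$ nodes. They must agree on common subsets and be* symmetric*, that is, invariant under complementing all values. They define a point $x$, in which $x_{uv}$ is the probability that $u$ and $v$ differ. These points form a Sherali–Adams relaxation [21] of $\mathrm{CUT}_n$, given by a linear programme of size $n^{O(k)}$. Let $\mathrm{SA}_k$ be the family of inequalities valid for these relaxations. It is tractable for fixed $k$.*

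**Definition 2** *Take a graph drawn in a disc, with distinct nodes $x_1,y_1,z_1,\dots,x_t,y_t,z_t$ in this order on the boundary. Add the $t$ edges $x_iz_i$, called* arches*, and identify $y_1,\dots,y_t$ into one node. The result is an* arcade *graph.*

Arcade graphs are apex. We call the projective-planar graphs, the edge-apex graphs and the arcade graphs the three *hard classes*.

**Theorem 1** *Let $\mathcal G$ be a minor-closed class.*

*(a) If $\mathcal G$ omits some member of each hard class, then $\mathcal G$ is $\mathrm{SA}_k$-friendly for some $k$.*

*(b) Otherwise, under the LPN assumption, $\mathcal G$ is not $F$-friendly for any tractable $F$.*

## 4 The Three Hard Classes

In this section we prove Theorem 1(b). We show that every contradiction, however tangled, is expressed by a single inequality supported on a minor of a graph in any chosen hard class.

### 4.1 Words and discs

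Fix unknowns $z_1,\dots,z_n$. A *letter* is a function $\{0,1\}^n\to\{0,1\}$ that depends on at most six unknowns, and a *word* is a non-empty sequence of letters. Letters are added over the integers. A *move* splits a letter $f$ into consecutive letters $g,h$ with $f=g+h$, or merges two such letters.

**Lemma 1** *Suppose that two words of bounded length have the same sum, and that all their letters depend on the same six unknowns. Then a bounded number of moves leads from one to the other.*

**Proof.** This is clear if the sum is zero. Otherwise, merge each zero letter into a neighbour, and split every letter into indicators of single assignments to the six unknowns. Two distinct adjacent indicators can be exchanged, by merging them and splitting in the other order. Sorting now takes both words to the same word. □

The *path* of a word $f_1\cdots f_p$ has nodes labelled $0,f_1,0,f_2,\dots,f_p,0$. We call its first, third, fifth, … nodes *spacers*. A triple $(u,v,w)$ of labelled nodes is *tight* if the label of $v$ lies between those of $u$ and $w$ at every assignment. Evaluating the labels at an assignment gives a cut, and $\sigma_{uvw}$ vanishes on this cut when the triple is tight.

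**Lemma 2** *Suppose that $s$ moves lead from one word to another. Then there is a labelled multigraph drawn in a disc, containing the paths $P_0$ and $P_1$ of the two words, with $P_1$ along the boundary. It has at most $3s$ nodes outside $P_0$, and it has $4s$ tight triangles $\Delta$ such that, identically in $x$,*
$$x(P_1)-x(P_0)=\sum_\Delta \pm\,\sigma_\Delta(x). \tag{1}$$

**Proof.** For a move with $f=g+h$, take a hexagon $o,f,o',h,o'',g$, where $o,o',o''$ have label 0. Add the chords $fg$, $fh$ and $gh$. The boundary consists of the paths $o,f,o'$ and $o,g,o'',h,o'$. Glue the hexagon to the current path along one of these, so that the other takes its place.

The value of $x$ on the longer path, minus its value on the shorter, equals
$$\sigma_{ogf}+\sigma_{o'hf}+\sigma_{go''h}-\sigma_{gfh}.$$
Since $f=g+h$ takes values in $\{0,1\}$, all four triples are tight. Summing over the moves gives (1). □

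### 4.2 An inequality for each contradiction

Consider $m$ equations over $\mathrm{GF}(2)$, each with at most three unknowns. Let the letter $v_i$ indicate that equation $i$ is violated. The next lemma uses a parity argument in the spirit of $\{0,\frac12\}$-cuts [7].

**Lemma 3** *Fix a hard class and a contradiction $Y$. There is a labelled graph $G_Y$ with $O(m^2)$ nodes, which is a minor of a member of that class, and a valid inequality for $\mathrm{CUT}(G_Y)$ of the form*
$$\sum_\Delta\sigma_\Delta(x)+\sum_{e\in P_0}(1-x_e)+x(Q)\ \ge\ 2 \tag{2}$$
*with $O(m^2)$ terms. Here the triples $\Delta$ are tight, and each edge of $P_0$ joins labels 0 and 1. The walk $Q$ consists of two edges joining labels 0 and $v_i$ for each $i\in Y$.*

**Proof.** Let equation $i$ be $\sum_{a\in E_i}z_a=b_i$. The integer $\sum_{a\in E_i}z_a+v_i$ is at most 4 and has the parity of $b_i$. So there are letters $p_i,q_i$, depending on the same unknowns, with
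$$\sum_{a\in E_i}z_a+v_i+2p_i+2q_i=4-b_i .$$

Start with a word of $\ell=\sum_{i\in Y}(4-b_i)$ ones. As $Y$ is a contradiction, $\ell$ is odd. By Lemma 1, we can turn the block of $4-b_i$ ones into the letters $z_a$ ($a\in E_i$), $v_i,p_i,p_i,q_i,q_i$. Each unknown occurs in an even number of the equations in $Y$. Hence, once the $v_i$ are set aside, the remaining letters come in equal pairs. Let $U=f_1\cdots f_p$ contain one letter from each pair.

All these letters depend on at most three unknowns, so Lemma 1 lets us exchange adjacent ones. In $O(m^2)$ moves, we can therefore put the paired letters in any order, followed by the $v_i$. Apply Lemma 2, and let $P$ and $Q$ be the corresponding two parts of $P_1$. We choose the order, and identify some nodes of $P$ with equal labels, as follows.

- *Projective-planar graphs.* Use the order $UU$, and glue the two halves of $P$ in the same direction. The disc becomes a Möbius band.
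- *Edge-apex graphs.* Use $U$ followed by its reverse, and fold one half of $P$ onto the other. The graph remains planar. Now join the two ends of the folded path by an edge, and contract it.
- *Arcade graphs.* Use the order $f_1f_1\cdots f_pf_p$. Identify all spacers of $P$, and identify the two nodes of each pair. To obtain this from an arcade graph, put an arch between the two nodes of each pair, and an arch on two dummy nodes around every remaining spacer of $P$. Contract the former arches and delete the dummy nodes.

Let $G_Y$ be the underlying simple graph. In all three cases, $x(P)$ is twice the value of $x$ on a closed walk. A cut meets a closed walk an even number of times, so $x(P)\equiv0\pmod 4$ for every cut vector $x$. Since $\ell$ is odd, $|x(P)-2\ell|\ge2$. On the other hand, $P_0$ has $2\ell$ edges, so (1) gives
$$x(P)-2\ell=\sum_\Delta\pm\,\sigma_\Delta(x)-\sum_{e\in P_0}(1-x_e)-x(Q).$$
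The absolute value of the right-hand side is at most the left-hand side of (2). □

### 4.3 The reduction

The next algorithm never has to find a contradiction. A friendly relaxation already satisfies the inequalities for all of them.

**Proposition 1** *Suppose that $\mathcal G$ is minor-closed, contains a hard class, and is $F$-friendly for a tractable $F$. Then, given any linear system over $\mathrm{GF}(2)$, one can compute in polynomial time a number between $\tau^*-1$ and $\tau+1$.*

**Proof.** Replace each long equation by a chain of equations with at most three unknowns, using new unknowns for the partial sums. This preserves $\tau$ and does not decrease $\tau^*$. Suppose that there are now $m$ equations. Let $K=O(m^2)$ bound the numbers of nodes and terms in Lemma 3.

Form a complete graph with $K$ nodes labelled by each letter. Its order $N$ is polynomial. Let $\Pi(x)$ be the sum of

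- $\sigma_{uvw}(x)$ over all tight triples, with repeated nodes allowed, and
- $1-x_{uv}$ over all pairs with labels 0 and 1.

Let $y_i$ be the variable for the pair formed by the first node labelled 0 and the first node labelled $v_i$. We approximate
$$\nu=\min\Big\{\sum_{i=1}^m y_i+mK\,\Pi(x)\ :\ x\in P_N(F)\Big\}.$$
An optimal assignment gives a cut with $\Pi=0$ and $\sum_iy_i=\tau$. Thus $\nu\le\tau$.

Now let $x\in P_N(F)$. The graphs $K_3$ and $G_Y$, padded with isolated nodes, belong to $\mathcal G$. So $x$ satisfies the triangle inequalities, and it satisfies (2) for any label-preserving placement of $G_Y$. In particular, every term of $\Pi(x)$ is non-negative.

If $u$ and $u'$ have the same label, the triple $(u,u',u)$ gives $2x_{uu'}\le\Pi(x)$. Hence $x_e\le y_i+\Pi(x)$ for every edge $e$ joining labels 0 and $v_i$. Inequality (2) now yields
$$\sum_{i\in Y}y_i\ \ge\ 1-K\Pi(x)/2 .$$
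Sum these inequalities with the weights that define $\tau^*$. As $\tau^*\le m$, we obtain $\sum_iy_i\ge\tau^*-mK\Pi(x)/2$. Thus $\nu\ge\tau^*$. □

It remains to hide many contradictions in a random-looking system. We use the planting method of Alekhnovich [2].

**Proof of Theorem 1(b).** Suppose that a tractable $F$ exists. Let $\mathcal D$ accept a system of $3n$ equations when the number from Proposition 1 is at most $\sqrt n$. For an LPN instance, $\tau\le0.4\sqrt n$ with probability $1-o(1)$. So $\mathcal D$ accepts it with probability $a=1-o(1)$.

For $0\le j\le n$, define a random system as follows. The matrix $A_1$ formed by the first $2n$ rows is uniform. For $i\le j$, row $2n+i$ is $e_i^TA_1$, where the $e_i$ are independent noise vectors of rate $\eta$. The other rows and the right-hand side are uniform. Let $a_j$ be the probability that $\mathcal D$ accepts.

Take $j=n$. Equation $2n+i$ and the support of $e_i$ form a contradiction with probability $1/2$, independently for each $i$. By Chernoff's bound, with probability $1-o(1)$ there are at least $n/3$ such contradictions, and no equation lies in more than $\sqrt n/5$ of them. Then $\tau^*\ge5\sqrt n/3$. Hence $a_n=o(1)$.

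Given a challenge $(A,b)$, choose $j\in\{0,\dots,n\}$ uniformly. If $j=0$, run $\mathcal D$ on the challenge. This has advantage $a-a_0$.

If $j\ge1$, let $(A',b')$ be the first $2n$ equations of the challenge. Except with probability $O(2^{-n})$, the matrix $A'$ has rank $n$. Choose $A_1$ uniformly among the $2n\times n$ matrices of rank $n$ with $A'^TA_1=0$. Then $A_1$ is within statistical distance $O(2^{-n})$ of uniform. The row $b'^TA_1$ equals $e^TA_1$, for an independent noise vector $e$, in the LPN case. In the other case it is uniform. Use it as row $2n+j$, generate the rest of system $j$ as above, and return the opposite of the answer of $\mathcal D$. This has advantage $a_{j-1}-a_j-O(2^{-n})$.

The overall advantage is $(a-a_n)/(n+1)-O(2^{-n})$. This exceeds $1/(2n)$ for large $n$, contrary to the LPN assumption. □

## 5 All Other Classes

Throughout this section, $\mathcal G$ omits a member of each hard class. Subsection 5.1 reduces Theorem 1(a) to a statement about graphs, which Subsections 5.2–5.4 prove.

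### 5.1 Frames

**Definition 3** *A* frame *of $G$ is a set $B\subseteq V(G)$ with a partition of $B$, such that*

- *identifying each part to a single node makes $G\langle B\rangle$ planar, and*
- *for each component $C$ of $G-B$, the set $N(C)$ meets at most three parts.*

*Its* weight *is the number of nodes in parts of size at least two.*

**Lemma 4** *Take local distributions of level $k$ and a frame $B$ of weight at most $k-3$. There is a symmetric distribution on $\{0,1\}^B$ whose marginal on $S$ is $\mu_S$ whenever $S$ lies in one part, or is a clique of $G\langle B\rangle$ meeting at most three parts.*

**Proof.** Let $A$ be the union of the parts of size at least two. Pick a representative in every part, and draw $\alpha$ from $\mu_A$. Conditional on $\alpha$, the probabilities that two representatives differ satisfy the triangle inequalities, since $|A|+3\le k$. On the edges of the planar quotient, they are therefore realised by a random cut [5, 6].

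Give the representatives the values defined by this cut, labelling its shores at random. Let every other node agree or disagree with its representative as it does in $\alpha$. Up to complementation, the joint law of at most three bits is determined by their pairwise probabilities of disagreement. So, up to complementation, $S$ receives its law under $\mu_{S\cup A}$ conditional on $\alpha$. Now average over $\alpha$. □

**Proposition 2** *There is an integer $\theta$, depending only on $\mathcal G$, with the following property. Let $G\in\mathcal G$, and let $Z$ be a set of $2\theta$ nodes. Suppose that, whenever $|S|<\theta$, some component $\beta(S)$ of $G-S$ contains more than $\theta$ nodes of $Z$. Then $G$ has a frame $B$ of weight at most $\theta-4$ such that each component of $G-B$ contains at most $\theta$ nodes of $Z$.*

**Proof of Theorem 1(a), given Proposition 2.** Take local distributions of level $k=3\theta+3$. Let $G\in\mathcal G$ be connected, and let $Z$ be a non-empty set of at most $2\theta$ nodes with $G[Z]$ connected. We claim that some symmetric distribution on $\{0,1\}^{V(G)}$ has marginal $\mu_Z$ on $Z$ and $\mu_e$ on every edge $e$. Applied to each component of a graph, this proves the theorem.

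We use induction on $2|V(G)\setminus Z|+|Z|$. The case $Z=V(G)$ is trivial. If $|Z|<2\theta$, add a neighbour to $Z$. So assume that $|Z|=2\theta$.

Call a frame *suitable* if its weight is at most $3\theta$, one part contains $Z$, and $|N(C)|<2\theta$ for each component $C$ of $G-B$. We first find such a frame. If the hypothesis of Proposition 2 fails for some $S$, take $B=Z\cup S$ as a single part.

Otherwise, take the frame from Proposition 2, in which $|N(C)|\le\theta-1$. Add $Z$ to $B$, and merge it with all parts that it meets. Since $G[Z]$ is connected, the nodes of $Z$ in the old frame are connected in the old graph $G\langle B\rangle$. Moreover, every old component that meets $Z$ has one of them as a neighbour. So the new quotient is a minor of the old one. Each new neighbourhood lies in $N(C)\cup(Z\cap C)$ for an old component $C$, and the new frame is suitable.

Now choose a suitable frame with $B$ minimal, and let $C$ be a component of $G-B$. Then $G-C$ is connected. Indeed, let $Y$ be its component containing $Z$. If $Y\ne G-C$, then restricting the frame to $Y$ gives a smaller suitable frame, since the one new component has its neighbours in $N(C)$.

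We can therefore contract $G-C$ onto $N(C)$. This gives a graph in $\mathcal G$, with node set $C\cup N(C)$, in which $N(C)$ induces a connected subgraph. Induction gives a distribution on $C\cup N(C)$ that is correct on the edges and on $N(C)$. Draw the values on $B$ by Lemma 4. Then extend them to each $C$, using its distribution conditioned on the values on $N(C)$. □

### 5.2 Nests around the vortices

We begin the proof of Proposition 2. Let $c$ be given by (M1). Let $\Gamma\notin\mathcal G$ be an arcade graph, with $t\ge1$ arches. By subdividing the edges in its disc, we may assume that $\Gamma$ has no triangle. Let $r$ be a large integer depending only on $\Gamma$, to be fixed in Lemma 5, and put $\rho=2+c(r+2)$.

Below, *bounded* means bounded in terms of $c$ and $\Gamma$. The integer $\theta$ is chosen last.

**Step 1: a central torso.** Every tree-decomposition has a bag $B_0$ such that no component of $G-B_0$ contains more than half of $Z$. Take such a bag in the decomposition from (M1). Shrink $B_0$ as far as possible, while keeping this property and keeping $T=G\langle B_0\rangle$ a subgraph of the original torso. Let $T_0$ be the part of $T$ drawn in the sphere. The hypothesis on $Z$ gives $|B_0|\ge\theta$.

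No clique $S$ of at most three nodes, possibly empty, separates $T$. Otherwise we could replace $B_0$ with $S\cup(\beta(S)\cap B_0)$. In particular $T_0$ contains no $K_4$, since one of its triangles would separate $T$.

**Step 2: a wall.** The *level* of a node of $T_0$ is the least number of nodes, itself included, on a curve from it to the disc of a vortex.

The sets $\beta(S)\cap B_0$, for $S\subseteq B_0$, form a haven of order $\theta$ in $T$. Take the wall from (M2), and divide it into a $(c+1)\times(c+1)$ array of subwalls. By (M1), one of them has no vortex node. It lies in $T_0$, and each disc lies in one of its faces. Choose within it a subwall far from those faces. For any prescribed $h$, if $\theta$ is large enough, we obtain a wall $W$ whose nodes have level greater than $\rho$, and such that
$$\beta(S)\text{ meets }W\quad\text{whenever } S\subseteq B_0,\ |S|<h. \tag{3}$$

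**Step 3: removing small attachments.** Form $G'$ from $G$ by deleting each component of $G-B_0$ that has at most three neighbours, and making its neighbourhood a clique. A clique of $T$ that contains a node of level at least 3 lies in $T_0$, so it has at most three nodes. Hence $G'$ and $T_0$ have the same edges at every node of level at least 3.

The graph $G'$ has no $\Gamma$ minor. To see this, undo the replacements one at a time. As $\Gamma$ has no triangle, a minimal model of it uses at most two edges of the clique concerned. These edges have a common end, and we recover them by contracting the component into that end.

Also, any frame of $G'$ is a frame of $G$. Indeed, the neighbourhood of a deleted component is a clique of $G'$. So it lies within the frame, or within one component outside the frame together with the neighbours of that component.

**Step 4: nests.** For $2\le j\le\rho$, consider the subgraph of $T_0$ induced by the nodes of level greater than $j$. Let $D_j$ be its block containing $W$. Call a face of $D_j$ *active* if it contains a disc.

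Let $e$ be an edge on the boundary of an active face, and consider the face of $T_0$ next to $e$ within it. This face of $T_0$ contains no disc, as the ends of $e$ have level greater than 1. Since no set of at most one node separates $T$, it is bounded by a circuit. The circuit has a node of level at most $j$, for otherwise it would belong to $D_j$ and bound the active face. So every node on the boundary of an active face has level $j+1$, and it reaches a disc by a curve through $j+1$ nodes that runs inside that face.

The number of active faces is at most $c$, and it does not increase with $j$. It is therefore constant for $r+2$ consecutive values of $j$. Each active face for the last of these values contains exactly one active face for each of the other $r+1$ values. The boundaries of the latter are disjoint concentric circuits $C_0,\dots,C_r$, numbered outwards. We call them a *nest*.

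Distinct nests enclose disjoint regions, which miss $W$, and every disc lies inside some $C_0$. Comparing levels shows that each node of $C_j$, for $j\ge1$, shares a face with a node of $C_{j-1}$.

**Step 5: intervals.** Fix a nest. Its *annulus* is the plane part of $G'$ between $C_0$ and $C_r$, inclusive. Its *core* is the part of $G'$ on or inside $C_0$, including the vortices and the components attached there.

Each node of $C_0$ reaches a disc by a curve through at most $\rho$ nodes. So the discs reached from two adjacent nodes are joined by a curve through at most $2\rho$ nodes. Taking a shortest chain of such curves, we can join any two nodes of $C_0$ by a curve that stays on or inside $C_0$, meets a bounded number of nodes, and crosses each disc at most once. Add $2c$ nodes for each disc crossed. This gives a set of at most $d$ nodes, with $d$ bounded, that separates the two arcs of $C_0$ in the core. (The attached components have cliques of $T$ as neighbourhoods, so they respect the separation.)

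Let $v_0,\dots,v_q=v_0$ be the nodes of $C_r$. From each $v_i$, draw a curve to $C_0$ that meets one node of each circuit of the nest and no other node. We call it *spoke* $i$. By directing all spokes that traverse a given face to the same node, we ensure that spokes may merge but never cross. Number $C_0$ as $u_0,\dots,u_p=u_0$, so that spoke $i$ ends at $u_{s(i)}$, where $0=s(0)\le\dots\le s(q)=p$.

For each $s$, take a separation $(L_s,R_s)$ of the core, of minimum order, with $u_0,\dots,u_s\in L_s$ and $u_s,\dots,u_p\in R_s$. For $s<p$, choose $L_s$ minimal and $R_s$ maximal. For $s=p$, let $L_p$ be the whole core. These separations have three properties.

- Their order is at most $d$.
- By submodularity, $L_s$ increases and $R_s$ decreases with $s$.
- By Menger's theorem, each node of $L_s\cap R_s$ is joined to $\{u_0,\dots,u_s\}$ within $L_s$, and to $\{u_s,\dots,u_p\}$ within $R_s$.

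Put $S_i=L_{s(i)}\cap R_{s(i)}$, and let $X_i$ consist of $S_i$ and the nodes of spoke $i$. For an interval $I=[i,j]$, let $J_I$ be the union of the annulus between spokes $i$ and $j$, and the subgraph of the core induced by $R_{s(i)}\cap L_{s(j)}$. Its *base* is the path $v_i,\dots,v_j$. When $[0,q]$ is split into intervals, these graphs cover everything on or inside $C_r$, and $J_I$ meets the others only in $X_i\cup X_j$.

### 5.3 A bounded number of intervals suffices

A *radial path* of $I=[i,j]$ runs from $C_0$ to $C_r$ in the annulus, strictly between spokes $i$ and $j$. Call $I$ *thin* if it has fewer than $r$ disjoint radial paths. Call it *flat* if $J_I$, with $X_i\cup X_j$ identified to one node $*$, has no cross on $v_{i+1},\dots,v_{j-1},*$. Call it *bad* if it is neither.

We use the following observation twice. Suppose that $w\in\Omega$ is not a foot of a given cross, and that a path from $w$ first meets the cross at $z$. The two feet next to $w$ in the cyclic order belong to different paths of the cross. Let $x$ be the one whose path contains $z$. Replacing the subpath from $x$ to $z$ with the path from $w$ to $z$ gives another cross. We call this *rerouting to $w$*.

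**Lemma 5** *The interval $[0,q]$ can be split into a bounded number of intervals, each thin or flat.*

**Proof.** Intervals of length one are thin. Working from the left, repeatedly take the longest thin or flat interval. The union of two consecutive intervals is then bad. So it suffices to show that a sufficiently long sequence of consecutive bad intervals gives a $\Gamma$ minor in $G'$.

*Crosses with feet on the base.* Take a cross in each bad interval. By rerouting, we may assume that $*$ is a foot or is not on the cross. So one path, the *bow*, has both ends on the base and avoids $X_i\cup X_j$. The other, the *ray*, starts on the base between the ends of the bow. It finishes on the base outside them, or in $X_i\cup X_j$.

Divide the sequence into groups of $2d+5$ bad intervals. Call the first and last intervals of a group its *flanks*, and the union $I$ of the others its *centre*. We claim that $J_I$ contains one of the bows, together with a ray that finishes on the base of $I$ outside the ends of that bow.

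Suppose that no ray does so already. Leave out the first and last bad intervals of $I$. By symmetry, we may assume that $d+1$ of the other $2d+1$ have rays that finish in their left-hand sets $X_i$. Let $S$ be the set $S_{i'}$ at the left end $i'$ of $I$.

We prolong each of these rays within the part of $J_I$ to the left of its own interval, which its bow avoids. If the ray ends in $S_i$, follow the path in $L_{s(i)}$ from Step 5 until it reaches $S$, or a node of $C_0$ between spokes $i'$ and $i$. Each ray now ends in $S$, or on a circuit of the nest between those spokes. In the latter case, follow that circuit to a radial path of the first bad interval of $I$, and follow the radial path to the base. If this case never occurs, then two of the $d+1$ rays end at the same node of $S$. The right-hand ray can then be continued backwards along the left-hand one to the base. Shortening the resulting walk to a path proves the claim.

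*Making the crosses disjoint.* The crosses of different centres can meet only on their rays, and only in the at most $2d$ nodes of the sets $S_i$ at the ends of each centre. Apply the sunflower lemma to the sets of such nodes that the rays use. If the kernel is non-empty, stop each ray at its first node in the kernel, and keep rays that stop at the same node $a$. Given enough groups, we obtain $3t$ crosses that are disjoint, except that their rays may all end at one node $a$ of the core.

*Moving the feet to the spokes.* Fix one of these centres $I$. Let $P_1,\dots,P_5$ be the arcs of $C_1,\dots,C_5$ between its spokes. Let $\Omega$ consist, in order, of the left ends of $P_1,\dots,P_5$, the base, the right ends of $P_5,\dots,P_1$, and $a$ if present. In the union of our cross and the five arcs, choose a cross on $\Omega$ with as few edges outside the arcs as possible.

Suppose that an arc $P_j$ meets this cross, but neither of its ends is a foot. Reroute along $P_j$ to its left end. The discarded subpath joins $P_j$ to a foot that is not on $P_j$, so it has an edge outside the arcs. This contradicts minimality.

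As there are only four feet, the cross misses some $P_j$. This arc separates $J_I$, and its ends split $\Omega$ accordingly. Since the feet alternate, both paths lie on the same side of $P_j$. They cannot lie on the side of the base, which is plane. Therefore the cross avoids $C_5,\dots,C_r$, and its feet other than $a$ are ends of $P_1,\dots,P_4$. It contains $a$ only if $a$ is a foot.

Keep either $t$ crosses that have $a$ as a foot, or $2t$ that do not. Let $X$ be the set of their feet other than $a$.

*Linking the feet to a grid.* Let $G''$ be the union of

- the circuits $C_5,\dots,C_r$;
- $r$ disjoint radial paths in each flank, each taken from its last node on $C_1$;
- for each node of $X$, the arc of its circuit across the adjacent flank, without the far end.

The arcs in the last item are disjoint, and $G''$ meets the crosses only in $X$. It avoids the inside of $C_1$, and also the region between $C_1$ and $C_5$ in each chosen centre. So it is drawn in a disc with $X$ on the boundary, the feet of each cross being consecutive and in their order in $\Omega$.

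A set of fewer than $r-4$ nodes misses one of $C_5,\dots,C_r$, and a radial path in each flank. All the circuits and radial paths that it misses lie in one component. This defines a haven of order $r-4$ in $G''$. A set of fewer than $|X|$ nodes also misses the arc of some node of $X$, so that node lies in this component. Thus, for any prescribed $g$, we can fix $r$ so that (M4) gives a $g\times g$ grid minor rooted at $X$.

For any four roots in grid order, the two non-alternating pairings are realised by disjoint paths. As $G''$ has no cross on $X$, the grid order agrees with the boundary order, up to rotation and reflection. Any graph drawn in a disc can be redrawn, as a minor, on a sufficiently fine grid with its boundary nodes at these roots. So, for suitable $g$, the graph $G''$ contains any prescribed disc graph as a minor rooted at $X$.

*Finding $\Gamma$.* If the crosses have the common foot $a$, prescribe the disc graph of $\Gamma$. The paths of the crosses supply the arches and connect the nodes $y_i$.

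Otherwise, enlarge that disc graph so that its $i$th boundary triple becomes
$$w_i,\ x_i,\ y_i,\ m_i,\ m_i',\ y_i',\ z_i,\ w_i',$$
with extra edges $m_im_i'$, $y_iy_i'$ and, for $i<t$, $w_i'w_{i+1}$. This is still a disc graph. Two consecutive crosses join $w_i$ to $y_i$, $x_i$ to $m_i$, $m_i'$ to $z_i$, and $y_i'$ to $w_i'$. Contracting gives the arches $x_iz_i$ and identifies all the $y_i$. In both cases $\Gamma$ is a minor of $G'$, contrary to Step 3. □

### 5.4 Building the frame

**Proof of Proposition 2.** Split each nest as in Lemma 5. For a thin interval, the planar form of Menger's theorem gives a curve between its spokes that separates $C_0$ from the base. It meets fewer than $r$ nodes apart from those on the spokes.

For each nest, form one part from the nodes on these curves and the sets $X_i$ at the ends of the intervals. Let $B$ consist of these parts and the following further nodes, each as a part by itself:

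- the nodes of $G'$ that are not strictly inside the circuit $C_r$ of any nest;
- for each thin interval, the nodes between its curve and its base;
- for each other interval, which is flat, the nodes supplied by (M3).

In each nest, contract to a point the core, the spokes at the ends of the intervals, and the regions between the core and the curves. The retained nodes of the thin intervals keep their drawing. Each other interval leaves a disc with boundary $v_{i+1},\dots,v_{j-1},*$, in which we place the drawing from (M3). So the quotient is planar. A component of $G'-B$ has neighbours in only one part if it lies in a thin interval, and in at most three parts otherwise.

Thus $B$ is a frame of $G'$, and hence of $G$. It contains $W$. Its weight is at most a bounded number $\gamma$, which does not depend on $h$ or $\theta$.

Let $\omega$ be the bound on clique sizes from (M1). Choose $h>(\gamma+3)\omega$, and then choose $\theta\ge\max\{h,\gamma+4\}$ large enough for Step 2.

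Let $C$ be a component of $G-B$, so that $|N(C)|\le\gamma+3$. Form $S\subseteq B_0$ from $N(C)$ by replacing each node outside $B_0$ with the neighbourhood of its component of $G-B_0$. Then $|S|<h$, so $\beta(S)$ meets $W$ by (3). It follows that $\beta(S)$ avoids the components of $G-B_0$ just mentioned, and hence avoids $N(C)$. Since $C$ misses $W$, it is disjoint from $\beta(S)$. So $C$ contains fewer than $\theta$ nodes of $Z$. □

This completes the proof of Theorem 1.

## 6 Some Consequences

**Corollary 1** *Under the LPN assumption, the $H$-minor-free graphs are $F$-friendly for some tractable $F$ if and only if $H$ is a minor of a graph with crossing number at most one. The "if" part is unconditional.*

**Proof.** By Theorem 1, such an $F$ exists exactly when $H$ is a minor of a member of each hard class. A graph with one crossing is projective-planar and edge-apex. Removing a small disc around the crossing leaves four boundary nodes $x,y,z,y'$. Adding the arch $xz$, and a dummy arch around $y'$, shows that the graph is also a minor of an arcade graph.

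Conversely, suppose that $H$ is projective-planar and a minor of an edge-apex graph. Then $H$ is apex, so it has at most one non-planar component. We may assume that $H$ is this component. Embed it in the projective plane. By (M5), a non-contractible closed curve meets it in at most two nodes. Cutting along the curve splits each of these nodes into two, and leaves a graph in a disc. Rejoin the copies by edges outside the disc. This creates at most one crossing, and contracting the new edges gives $H$. □

**Corollary 2** *Under the LPN assumption:*

*(i) if $F$ is tractable and closed under collapsing, then there is a $k$ such that every $F$-friendly graph is $\mathrm{SA}_k$-friendly;*

*(ii) the sphere is the only closed surface whose graphs are $F$-friendly for some tractable $F$.*

**Proof.** In (i), the $F$-friendly graphs are minor-closed by [14, Theorem 1], so Theorem 1 applies. For (ii), a non-orientable surface admits all projective-planar graphs, and a surface with a handle admits all edge-apex graphs. □

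One might hope to replace the LPN assumption with $\mathcal P\ne\mathcal{NP}$. A tractable friendly family solves the promise problem below, and the natural route would be to prove that problem $\mathcal{NP}$-hard. The next result applies to toroidal graphs by [11], and shows that this route would have an unlikely consequence.

**Proposition 3** *Let $\mathcal G$ be a minor-closed class on which the MCP with unary weights is solvable in polynomial time. Given integral $w$ and $t$ in unary, consider the problem of distinguishing these cases:*

*(i) some cut of $K_n$ has weight greater than $t$;*

*(ii) $w^Tx\le t$ is a sum of valid inequalities, each supported on a graph in $\mathcal G$.*

*If this problem is $\mathcal{NP}$-hard under many-one reductions, then $\mathcal{NP}=\text{co-}\mathcal{NP}$.*

**Proof.** A cut certifies (i). It suffices to give a certificate that exists in case (ii) but not in case (i).

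Put $E=\binom n2$. By Carathéodory's theorem, in case (ii) we need at most $E+1$ inequalities $\alpha_j^Tx\le\delta_j$. Fixing whether one edge is cut, and choosing the cut at random subject to that, gives
$$\tfrac12\|\alpha_j\|_\infty\le\delta_j-\tfrac12\mathbf 1^T\alpha_j .$$
The right-hand sides sum to $t-\frac12\mathbf 1^Tw$, so all coefficients are polynomially bounded. Round them to multiples of $1/(4E(E+1))$, and let the rounded vectors $\tilde\alpha_j$ be the certificate.

In polynomial time, one can check that their supports lie in $\mathcal G$, and that their maximum cut values, together with $\|w-\sum_j\tilde\alpha_j\|_1$, sum to less than $t+1$. The rounded vectors pass this test. No vectors pass it in case (i). □

## 7 Further Work

The level $k$ in Theorem 1(a) comes from several results of graph minor theory, and is very large. Good bounds for particular classes would be useful.

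It would be interesting to base Theorem 1(b) on a worst-case assumption. Proposition 1 is itself a worst-case reduction, so any evidence that one cannot efficiently compute a number between $\tau^*-1$ and $\tau+1$ would serve.

Finally, we do not know whether Proposition 1 has a converse. Would such an algorithm for linear systems over $\mathrm{GF}(2)$ give a tractable family for which all projective-planar graphs are friendly?
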